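# Take the Maximum, Not the Average: Simultaneous Robust and Fast Policy Guarantees for Plain Tabular Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Orabona (2026) showed that one stepsize schedule, with Polyak–Ruppert (PR) averaging, gives linear TD(0) both a robust and a fast rate. We prove a counterpart for control that bounds the loss of the learned *policy*. We run unmodified tabular Q-learning from zero, with rewards in $[0,1]$ and a known budget, and replace the average of the iterates by a running maximum.

Let $H=1/(1-\gamma)$. On one trajectory with mixing time $\tau$, a schedule that uses no information about the behavior chain returns, with high probability, a stationary policy within $\varepsilon$ of any comparator $\pi$ after
$$\widetilde{\mathcal O}\Big(\big(H^4/\varepsilon^2+H\tau\big)\min\{1/\mu_\pi,\ H\mathcal C_\pi/\varepsilon\}\Big)$$
steps. Here $\mu_\pi$ and $\mathcal C_\pi$ measure the worst-case and average coverage of $\pi$ alone. The first branch improves the $H^6$ obtained from value-error bounds. The second needs no minimum visitation probability.

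Under synchronous sampling, given a bound $B\ge1$ on the span of $Q^*$, per-step loss $\varepsilon$ takes $\widetilde{\mathcal O}((B/\varepsilon^2)\min\{H,B/\varepsilon\})$ iterations. For large $B\le H$ and small $\varepsilon$, this is tight up to logarithms over all deterministic stepsize sequences and all policies that avoid actions ranked last throughout the run. Stepsize-weighted PR averaging can instead lose a constant per step when $H$ is large.

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the control counterpart of temporal-difference (TD) learning. For policy evaluation, Lee and Orabona (2026) proved that the plain algorithm is enough. Without projections or knowledge of the curvature $\omega$, one run of averaged TD(0) attains both an $\omega$-free and an $\omega$-dependent rate. Evaluation is usually a step toward control, so we ask whether plain Q-learning offers such a guarantee for the policy it produces.

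There are two obstacles. First, the fast rate for TD(0) relies on linearity, which makes the average of the iterates an approximate solution of the mean equation. The Bellman optimality operator is not linear. Second, a value error of $\varepsilon$ only guarantees that the greedy policy is $2H\varepsilon$-optimal (Singh and Yee, 1994). The sharp $H^4/\varepsilon^2$ bound for values (Li et al., 2024) therefore becomes $H^6/\varepsilon^2$ for policies.

**Robust and fast rates in control.** With tabular features, the curvature is $\omega=(1-\gamma)\mu_{\min}$, where $\mu_{\min}$ is the smallest stationary probability of a state–action pair. Either factor can be arbitrarily small. We obtain a rate free of $\mu_{\min}$ on a single trajectory, and a rate free of $\gamma$ under synchronous sampling. In each model the same run also attains a fast rate.

**Our approach: maxima of subsolutions.** A table $G$ is a *subsolution* if $G\le\mathcal TG$, where $\mathcal T$ is the Bellman operator. The greedy policy of a subsolution earns at least what the table promises. Subsolutions are closed under entrywise maxima, but not under averages. We show that, after a small correction, the running maximum of the noisy iterates is a subsolution. This leads to four results.

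- For any behavior, the running maximum converts value estimates into policy guarantees without the extra factor $H$ (Theorem 4.1).
- On a mixing trajectory, one geometrically *increasing* stepsize gives a fast and a robust policy guarantee. Only the comparator needs to be covered, and the update contains no pessimism penalty (Theorem 4.2).
- Under synchronous sampling, the iterates have bounded span without projection, and the per-step loss is $\widetilde{\mathcal O}(T^{-1/3})$ uniformly in $\gamma$ when $Q^*$ has bounded span (Theorem 4.3).
- Stepsize-weighted PR averaging fails in that regime, and the synchronous rate is optimal for Q-learning in the sense stated in the abstract (Proposition 4.4 and Theorem 4.5).

## 2 Related Work

This section covers the closest analyses and the origins of our tools. Section 5 compares rates.

Robust and fast rates for TD(0) go back to Bhandari et al. (2018), who used projections under Markovian sampling and separate stepsizes. Lee and Orabona (2025, 2026) removed both restrictions. Li et al. (2026) adapt to the curvature with a geometrically decreasing schedule. Ours runs in the opposite direction.

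For plain Q-learning, Wainwright (2019) bounded the value error by sandwiching the iterates between simpler sequences. Li et al. (2024) proved the $H^4$ upper bound, and a matching lower bound on the value error for constant and rescaled linear stepsizes. Peng (2026) used deterministic envelopes to replace the mixing term by a hitting time. Our lower bound, like that of Li et al., exploits overestimation (Thrun and Schwartz, 1993).

Without contraction, Bravo and Cominetti (2024) obtained the residual exponent $1/6$ for nonexpansive stochastic approximation with bounded variance. The same exponent appears for synchronous relative-value Q-learning in arXiv:2612.38720.

Better rates are available if the algorithm is changed. Sidford et al. (2018) combine variance reduction with a "monotonicity technique" that maintains a subsolution. Yan et al. (2023) put penalties and monotone value estimates inside Q-learning to handle partial coverage. Zurek and Chen (2024) obtain the minimax span-based rate with a model-based method. In our method nothing is fed back into the update.

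Taking the maximum or minimum of a shifted orbit to obtain a sub- or supersolution is a device of nonlinear Perron–Frobenius theory (Gaubert and Gunawardena, 2004; Allamigeon et al., 2022). Scherrer and Lesner (2012) avoid the extra factor $H$ by returning a non-stationary policy. We also use the risk-sensitive operator of Howard and Matheson (1972), which here plays the role of the total-variance argument of Azar et al. (2013).

## 3 Setting and Assumptions

Let $\mathcal X$ be the finite set of state–action pairs of a Markov decision process (MDP). Each $x\in\mathcal X$ has a law $P_x$ for the reward $r\in[0,1]$ and the next state $s'$. For a table $G\in\mathbb R^{\mathcal X}$, define
$$V_G(s)=\max_aG(s,a),\qquad \mathcal TG(x)=\mathbb E_{P_x}[r+\gamma V_G(s')],\qquad \mathrm{sp}(G)=\max G-\min G.$$
Inequalities, maxima of tables and scalar functions act entrywise. We write $Q^\pi,V^\pi,Q^*,V^*$ for the usual value functions. Unless stated otherwise, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$.

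Q-learning starts at $Q_0=0$ and iterates
$$Q_{t+1}(x)=(1-\eta_t(x))Q_t(x)+\eta_t(x)\big[r_t(x)+\gamma V_{Q_t}(s'_t(x))\big].\tag{1}$$
Given the history $\mathcal F_t$, which determines $\eta_t(\cdot)$, the outcome $(r_t(x),s'_t(x))$ has law $P_x$. The stepsizes $\eta_t\in(0,1]$ are deterministic. There are two sampling models.

- *Asynchronous:* one pair $x_t$ is visited, and $\eta_t(x)=\eta_t\mathbf 1\{x=x_t\}$.
- *Synchronous:* $\eta_t(x)=\eta_t$ for all $x$, and all outcomes are independent.

We fix a budget $T\ge3$ and $\delta\in(0,1)$, and put $\ell=\log(3|\mathcal X|T^3/\delta)$. The letters $C,C'$ denote absolute constants.

**Assumption 3.1 (Mixing; used only in Theorem 4.2).** The sequence $(x_t)$ is a Markov chain with kernel $P$ and stationary law $\mu$, and for some $\tau\ge1$,
$$\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}\le4\cdot2^{-k/\tau},\qquad k\ge0.$$
The law $\mu$ may vanish on some pairs.

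**Coverage.** For a policy $\pi$ and an initial state distribution $\nu$, let $d^\pi_\nu$ be the normalized discounted occupancy measure on $\mathcal X$. Define
$$\mu_\pi=\min_{x:\,d_\nu^\pi(x)>0}\mu(x),\qquad \mathcal C_\pi=\sum_{x:\,d_\nu^\pi(x)>0}\frac{d^\pi_\nu(x)}{\mu(x)}.$$
For a deterministic stationary $\pi$, we have $\mathcal C_\pi\le|\mathcal S|C^\pi$. Here $|\mathcal S|$ is the number of states and $C^\pi=\max_xd^\pi_\nu(x)/\mu(x)$ is the single-policy concentrability coefficient.

**Per-step loss.** Let $\mathrm{Loss}(\pi)=(1-\gamma)\|V^*-V^\pi\|_\infty$. Theorem 4.3 also allows $\gamma=1$. In that case we set $H=\infty$ and assume that $\mathcal TQ^*=Q^*+g^*$ has a solution with $g^*$ a scalar, as in weakly communicating MDPs. The loss is then $g^*$ minus the smallest long-run average reward of $\pi$ over initial states.

## 4 Main Results

We first turn the iterates into a lower bound on the value of a policy. We then derive rates in the two sampling models, and finish with the negative results.

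### 4.1 A Policy Certificate for Arbitrary Behavior

For $\alpha\ne0$, let $\psi_\alpha(q)=(e^{\alpha q}-1)/\alpha$. Suppose that $\eta_0\le\dots\le\eta_T\le1/(9\ell H)$, and define
$$\xi_t=\sqrt{\eta_t\ell H},\qquad \varphi_t(q)=\psi_{\xi_t/H}(q)-13H\xi_t,\qquad W_t=\max_{j\le t}\varphi_j(Q_j).\tag{2}$$
Let $\hat\pi_t$ be greedy for $W_t$. With a constant stepsize, this is simply the greedy policy of $\max_{j\le t}Q_j$. Only the entries updated in (1) need to be refreshed in $W_t$.

**Theorem 4.1 (Certificate).** Let the stepsizes be as above. In either sampling model, with the visited pairs chosen by any history-dependent rule, with probability at least $1-\delta$,
$$V^{\hat\pi_t}\ \ge\ V_{W_t}\ \ge\ V_{Q_j}-13\sqrt{\eta_j\ell H^3}\qquad\text{for all }j\le t\le T.$$

Value accuracy $\varepsilon$ is usually obtained with a constant stepsize of order $\varepsilon^2/H^3$, up to logarithms. At that stepsize, the theorem loses only $\widetilde{\mathcal O}(\varepsilon)$ in passing from values to a policy.

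**Proof Sketch.** Each entry of $Q_j$ is a weighted average of past targets. Up to noise, these targets are at most the Bellman backup of the running maximum. We absorb the noise into a risk-sensitive Bellman operator, which is still monotone, and the map $\psi_\alpha$ converts that operator back to $\mathcal T$. The full proof is in Appendix B.

### 4.2 Simultaneous Robust and Fast Rates on a Single Trajectory

**Theorem 4.2 (One stepsize, two rates).** Under Assumption 3.1, run asynchronous Q-learning with
$$\eta_t=\frac{T^{\,t/T-1}}{9\ell H}.$$
With probability at least $1-\delta$, the following holds simultaneously for every policy $\pi$, every $\nu$ and every $\varepsilon\in(0,H]$. If
$$T\ \ge\ C\ell^4\Big(\frac{H^4}{\varepsilon^2}+H\tau\Big)\min\Big\{\frac1{\mu_\pi},\ \frac{H\mathcal C_\pi}{\varepsilon}\Big\},\tag{3}$$
then $V^{\hat\pi_T}(\nu)\ge V^\pi(\nu)-\varepsilon$.

Apart from the mixing terms, the error is
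$$\widetilde{\mathcal O}\Big(\min\Big\{\frac{H^2}{\sqrt{\mu_\pi T}},\ \Big(\frac{H^5\mathcal C_\pi}{T}\Big)^{1/3}\Big\}\Big).$$
The method does not use $\mu$, $\tau$, $\mathcal C_\pi$ or $\varepsilon$. Taking $\pi$ optimal and letting $\nu$ range over point masses gives a policy that is $\varepsilon$-optimal at every state.

**Proof Sketch.** Rarely visited entries stay near their initial value zero, so they need no penalty. At stepsize $\eta$, refreshing entry $x$ takes about $(\tau+1/\eta)/\mu(x)$ steps. We show that $Q_t$ is at least, up to noise, the reward that $\pi$ collects before these refresh times exhaust the budget. The schedule spends about $T/\log T$ steps at every scale of $\eta$, and the maximum in (2) keeps the best scale. See Appendix B.

### 4.3 Discount-Free Stability and Rates

When $\gamma$ is close to one, all entries drift upward together, and we remove this drift before taking the maximum. For a constant stepsize $\eta$, let $z_0=0$ and $z_{t+1}=(1-\eta)z_t+\eta(1+\gamma z_t)$. Define
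$$\hat\rho=\frac{\min_xQ_T(x)}{z_T},\qquad M=\max_{t\le T}\,(Q_t-\hat\rho z_t).\tag{4}$$
Computing $M$ requires the stored iterates or a second pass over the same samples.

**Theorem 4.3 (Discount-free rate).** Let $\gamma\in(0,1]$, choose any $\beta\ge1$, and put $B=\max\{\beta,\mathrm{sp}(Q^*)\}$. Run synchronous Q-learning with
$$\eta=\min\Big\{1,\ \Big(\frac{\beta}{\ell T^2}\Big)^{1/3},\ \frac{H\log T}{T}\Big\},$$
and let $\hat\pi$ be greedy for $M$. With probability at least $1-\delta$, we have $\max_{t\le T}\mathrm{sp}(Q_t)\le100B$ and
$$\mathrm{Loss}(\hat\pi)\le C\,\frac B\beta\,\min\Big\{\Big(\frac{\ell\beta^2}{T}\Big)^{1/3},\ \ell\sqrt{\frac{\beta H}{T}}\Big\}.$$

The choice $\beta=1$ needs no knowledge of the span. If $\beta$ bounds the span, so that $B=\beta$, then loss $\varepsilon$ takes $\widetilde{\mathcal O}((B/\varepsilon^2)\min\{H,B/\varepsilon\})$ iterations.

**Proof Sketch.** Two envelopes confine the iterates, and they separate by order $\eta^{3/2}T\sqrt{\ell B}$ over the run. The $3/2$ power of the stepsize thus plays the role that its square plays for TD(0). The choice of $\hat\rho$ ensures that no shifted entry ends below its initial value, which makes $M$ an approximate subsolution. See Appendix C.

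### 4.4 Failure of Averaging and a Matching Lower Bound

Let $S=\sum_{t<T}\eta_t$ and $\bar Q_T=S^{-1}\sum_{t<T}\eta_tQ_t$. This is the average used by Lee and Orabona (2026).

**Proposition 4.4 (PR averaging fails).** There is an absolute constant $S_0$ with the following property. For all stepsizes with $S\ge S_0$ and every finite $H\ge4S$, there is a deterministic MDP with $\mathcal O(S^2)$ pairs and $\mathrm{sp}(Q^*)\le1$ on which, under synchronous sampling, the greedy policy of $\bar Q_T$ has loss at least $1/8$.

At a state with several actions, call an action *always last* if, for every $1\le t\le T$, its entry in $Q_t$ is strictly below those of all other actions. A policy is *consistent with the run* if it never plays such an action. It may be randomized or non-stationary. The greedy policies of $Q_T$, of any weighted average of $Q_1,\dots,Q_T$, and of $M$ are all consistent.

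**Theorem 4.5 (Lower bound for every schedule).** There is an absolute $c>0$ with the following property. Suppose that $1/c\le B\le H<\infty$, $0<\varepsilon\le c$ and
$$T\le c\,\frac{B}{\varepsilon^2}\min\Big\{H,\frac B\varepsilon\Big\}.$$
There is an MDP with $\mathrm{sp}(Q^*)\le B$ and $\mathcal O((B/\varepsilon)\log(T/\delta))$ pairs such that, for every deterministic sequence $\eta_0,\dots,\eta_{T-1}\in(0,1]$, with probability at least $1-\delta$, every policy consistent with the synchronous run has loss at least $\varepsilon$.

This matches Theorem 4.3 in $B$, $H$ and $\varepsilon$, up to logarithms. With $B=H$, the two theorems show that an $\varepsilon$-optimal consistent policy costs $\widetilde\Theta(H^4/\varepsilon^2)$ synchronous iterations.

**Proof Sketch.** Steps larger than about $\varepsilon^2/B$ create enough overestimation to hide a per-step loss of $\varepsilon$. Smaller steps must have total mass of order $\min\{H,B/\varepsilon\}$ to reveal it. Appendix D proves both negative results.

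## 5 Detailed Comparison with Previous Results

The table omits logarithmic factors and additive mixing terms.

| Task | Result | Plain update | Samples |
|---|---|---|---|
| $\varepsilon$-optimal policy, one trajectory | Li et al. (2024), Peng (2026), via Singh and Yee (1994) | ✓ | $H^6/(\mu_{\min}\varepsilon^2)$ |
| | Yan et al. (2023), with penalties | ✗ | $H^5\lvert\mathcal S\rvert C^{\pi^*}/\varepsilon^2$ |
| | Yan et al. (2023), also with variance reduction | ✗ | $H^3\lvert\mathcal S\rvert C^{\pi^*}/\varepsilon^2$ |
| | **Theorem 4.2** | ✓ | $(H^4/\varepsilon^2)\min\{1/\mu_{\pi^*},H\mathcal C_{\pi^*}/\varepsilon\}$ |
| Per-step loss $\varepsilon$, synchronous, samples per pair | Via the residual exponent $1/6$ | ✓ | $\varepsilon^{-6}$, showing only $\varepsilon$ |
| | Zurek and Chen (2024), model-based | ✗ | $B/\varepsilon^2$ |
| | **Theorems 4.3 and 4.5** | ✓ | $(B/\varepsilon^2)\min\{H,B/\varepsilon\}$ |

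We know of no earlier $H^4$ guarantee without a gap assumption, and no earlier single-policy coverage guarantee, for a stationary policy read from the unmodified iterates. The last two rows show what the plain update costs relative to the minimax rate: a factor $\min\{H,B/\varepsilon\}$, up to logarithms.

The paper arXiv:2612.38720 asks whether some stepsize beats the exponent $1/6$. We obtain $1/3$ for the loss of the policy read from (4). This does not settle the question for the residual of the last iterate.

## 6 Conclusion and Limitations

The running maximum gives plain Q-learning the kind of simultaneous guarantee that PR averaging gives TD(0). Our results are tabular and use a known budget. The two kinds of robustness are proved in different sampling models. The lower bound is synchronous and uses a number of actions that grows with $B/\varepsilon$, and we do not prove that the robust branch of Theorem 4.2 is optimal. We also leave open whether the greedy policy of the last iterate attains $H^4$.

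## References

- X. Allamigeon, S. Gaubert, R. Katz, M. Skomra. Universal complexity bounds based on value iteration and application to entropy games. ICALP, 2022.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.
- M. Bravo, R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.*, 2024.
- S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. AMS*, 2004.
- R. Howard, J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- W.-C. Lee, F. Orabona. A robust $\widetilde{\mathcal O}(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052, 2025.
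- W.-C. Lee, F. Orabona. A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981, 2026.
- G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.
- Y. Li, M. Schmidt, R. Babanezhad, S. Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.
- *Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs.* arXiv:2612.38720, 2026.
- Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.
- B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.
- S. Singh, R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.
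- S. Thrun, A. Schwartz. Issues in using function approximation for reinforcement learning. Connectionist Models Summer School, 1993.
- M. Wainwright. Stochastic approximation with cone-contractive operators. arXiv:1905.06265, 2019.
- C. Watkins, P. Dayan. Q-learning. *Machine Learning*, 1992.
- Y. Yan, G. Li, Y. Chen, J. Fan. The efficacy of pessimism in asynchronous Q-learning. *IEEE Trans. Inf. Theory*, 2023.
- M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS, 2024.

## A A Risk-Sensitive Toolkit

Lemmas A.1–A.3 allow $\gamma\in(0,1]$. For $\alpha\neq0$, define
$$\mathcal T_\alpha G(x)=\frac1\alpha\log\mathbb E_{P_x}\exp\big(\alpha(r+\gamma V_G(s'))\big).$$
This operator is monotone, and $\mathcal T_\alpha(G+u)=\mathcal T_\alpha G+\gamma u$ for every scalar $u$.

Write $Y_j(x)$ for the bracketed target in (1). Unrolling the recursion gives
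$$Q_t(x)=\sum_{j<t}w_{j,t}(x)Y_j(x),\qquad w_{j,t}(x)=\eta_j(x)\prod_{j<k<t}(1-\eta_k(x)).$$
The weights satisfy $\sum_{i\le j<t}w_{j,t}(x)=1-\prod_{i\le k<t}(1-\eta_k(x))\le1$. For $\gamma<1$, all iterates lie in $[0,H]$.

**Lemma A.1 (Noise).** Fix $\alpha>0$ and $n\le T$, and suppose $\eta_j\le\eta$ for $j<n$. With probability at least $1-2\delta/(3T)$, for all $t\le n$,
$$\sum_{j<t}w_{j,t}\,\mathcal T_{-\alpha}Q_j-\frac{\eta\ell}{\alpha}\ \le\ Q_t\ \le\ \sum_{j<t}w_{j,t}\,\mathcal T_{\alpha}Q_j+\frac{\eta\ell}{\alpha}.$$

*Proof.* Fix $x$ and let $\zeta_j=Y_j(x)-\mathcal T_\alpha Q_j(x)$. Then $\mathbb E[e^{\alpha\zeta_j}\mid\mathcal F_j]=1$. Since $\eta_j(x)/\eta\in[0,1]$ is $\mathcal F_j$-measurable, Jensen's inequality gives $\mathbb E[e^{\alpha\eta_j(x)\zeta_j/\eta}\mid\mathcal F_j]\le1$. By Markov's inequality, for fixed $i<t$,
$$\sum_{i\le j<t}\eta_j(x)\zeta_j\le\eta\ell/\alpha$$
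except with probability $e^{-\ell}$.

The products $\prod_{j<k<t}(1-\eta_k(x))$ are nonnegative, nondecreasing in $j$, and equal to one at $j=t-1$. By summation by parts, $\sum_jw_{j,t}(x)\zeta_j$ is a convex combination of the sums above. This gives the upper bound. The lower bound follows in the same way with $\zeta_j=\mathcal T_{-\alpha}Q_j(x)-Y_j(x)$. A union bound over at most $2|\mathcal X|T^2$ events finishes the proof. ∎

The maps $\psi_\alpha$ are increasing and vanish at zero. For $\alpha>0$, the map $\psi_\alpha$ is convex, $\psi_{-\alpha}$ is concave, and $\psi_{-\alpha}(q)\le q\le\psi_\alpha(q)$.

**Lemma A.2 (Removing the risk).** Let $R\ge1$, $0<\alpha\le1/(3R)$, $\|G\|_\infty\le R$ and $u\in[-2,1]$. Then
$$\psi_\alpha(\mathcal T_\alpha G+u)\le\mathcal T\psi_\alpha(G)+u+12\alpha R,$$
$$\psi_{-\alpha}(\mathcal T_{-\alpha}G+u)\ge\mathcal T\psi_{-\alpha}(G)+u-12\alpha R.$$

*Proof.* Put $y=r+u\in[-2,2]$ and $v=V_G(s')$. By definition, $\psi_\alpha(\mathcal T_\alpha G(x)+u)=\mathbb E_{P_x}\psi_\alpha(y+\gamma v)$. On $[-3R,3R]$ we have $|\psi_\alpha'-1|\le6\alpha R$. Hence
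$$\psi_\alpha(y+\gamma v)\le y+\psi_\alpha(\gamma v)+12\alpha R\le y+\gamma\psi_\alpha(v)+12\alpha R,$$
where the last step uses convexity. Finally, $\psi_\alpha(V_G)=V_{\psi_\alpha(G)}$. The second inequality is symmetric and uses concavity. ∎

**Lemma A.3 (Subsolutions).** Suppose $G+u\le\mathcal TG$ for a scalar $u$, and let $\pi$ be greedy for $G$. If $\gamma<1$, then $V^\pi\ge V_G+Hu$. If $\gamma=1$, then $\pi$ has average reward at least $u$ from every state.

*Proof.* Let $\mathcal T^\pi$ be the evaluation operator of $\pi$. Since $\mathcal T^\pi G=\mathcal TG$, induction gives $(\mathcal T^\pi)^nG\ge G+u\sum_{k<n}\gamma^k$. Let $n\to\infty$, dividing by $n$ if $\gamma=1$. ∎

**Lemma A.4 (Visits).** Under Assumption 3.1, let $\mu(x)>0$ and $v>0$. There is a positive integer $D\le C(\tau\ell+v)/\mu(x)$ such that any fixed window of $D$ steps contains at least $v$ visits to $x$, with probability at least $1-e^{-\ell}$.

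*Proof.* Let $n=\lceil256\tau/\mu(x)\rceil$. Under stationarity, the visit indicators have lag-$k$ covariance at most $4\mu(x)2^{-k/\tau}$. The count over $n$ steps therefore has variance at most $16\tau n\mu(x)$. By Chebyshev's inequality, it is at least $n\mu(x)/2$ with probability at least $3/4$.

After $n$ steps the chain is within $1/4$ of $\mu$ in total variation. So, conditionally on the past, a block of $2n$ steps has at least $n\mu(x)/2$ visits with probability at least $1/2$. By Hoeffding's inequality, at least $k/4$ of $k$ consecutive blocks do so, except with probability $e^{-k/8}$. Take $k=\lceil8\ell+8v/(n\mu(x))\rceil$ and $D=2nk$. ∎

## B Proofs of Theorems 4.1 and 4.2

Let $\alpha_t=\xi_t/H$. Then $\alpha_t\le1/(3H)$ and $\eta_t\ell/\alpha_t=\xi_t$. Let $\mathcal E$ be the event that Lemma A.1 holds with $(n,\eta,\alpha)=(t,\eta_t,\alpha_t)$ for every $1\le t\le T$. Its probability is at least $1-2\delta/3$.

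### Proof of Theorem 4.1

Work on $\mathcal E$ and let $M_t=\max_{j\le t}Q_j$. Since $\mathcal T_{\alpha_t}$ is monotone and $\mathcal T_{\alpha_t}M_t\ge0$, every $j\le t$ satisfies $Q_j\le\mathcal T_{\alpha_t}M_t+\xi_t$. Hence
$$M_t\le\mathcal T_{\alpha_t}M_t+\xi_t.$$
Lemma A.2 with $R=H$ gives $\psi_{\alpha_t}(M_t)\le\mathcal T\psi_{\alpha_t}(M_t)+13\xi_t$. Because $1+\gamma H=H$, this says that $\varphi_t(M_t)$ is a subsolution.

For $q\in[0,H]$ and $0<\alpha\le1/(3H)$,
$$\partial_\alpha\psi_\alpha(q)=\int_0^qye^{\alpha y}\,dy\le H^2.$$
So $\varphi_t(q)=\psi_{\alpha_t}(q)-13H^2\alpha_t$ is nonincreasing in $t$, and therefore $W_t=\max_{j\le t}\varphi_j(M_j)$. A maximum of subsolutions is a subsolution, by monotonicity of $\mathcal T$. Lemma A.3 now gives $V^{\hat\pi_t}\ge V_{W_t}$. The second inequality of the theorem follows from $\psi_{\alpha_j}(q)\ge q$. ∎

### Proof of Theorem 4.2

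The minimum in (3) is at least one. So (3) implies $T\ge CH^2/\varepsilon^2$ and $T\ge H$, and we may assume the latter throughout. Since $\xi_t=\frac13T^{(t/T-1)/2}$, we then have $He^{-\ell}\le\xi_t$ for all $t$.

**Step 1: refresh times.** Let $n=\lfloor T/\log T\rfloor$. For $t\in[n,T]$, the stepsizes on $[t-n,t)$ are at least $\eta_t/e$. Let $D_t(x)$ be given by Lemma A.4 with $v=e\ell/\eta_t$, and set $D_t(x)=\infty$ if $\mu(x)=0$. Then
$$D_t(x)\le\frac{C(\tau\ell+\ell^2H/\xi_t^2)}{\mu(x)}.\tag{5}$$
With probability at least $1-\delta/3$, the conclusion of Lemma A.4 holds for all $t$, all $x$ with $\mu(x)>0$, and all windows in $[0,T)$. Work on the intersection of this event with $\mathcal E$, which does not depend on $\pi$, $\nu$ or $\varepsilon$.

**Step 2: a delayed Bellman inequality.** Fix $t\in[n,T]$ and abbreviate $D=D_t$, $\alpha=\alpha_t$ and $\xi=\xi_t$. For $t-n\le i\le t$, put $m_i=\min_{i\le j\le t}Q_j$.

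Suppose $i-D(x)\ge t-n$, and let $j\in[i,t]$. The weights $w_{k,j}(x)$ with $k\ge i-D(x)$ sum to at least $1-e^{-\ell}$, and $Q_k\ge m_{i-D(x)}$ for these $k$. The remaining terms in Lemma A.1 are nonnegative. Taking the minimum over $j$,
$$m_i(x)\ge(1-e^{-\ell})\,\mathcal T_{-\alpha}m_{i-D(x)}(x)-\xi\ge\mathcal T_{-\alpha}m_{i-D(x)}(x)-2\xi.$$
By Lemma A.2, the nonnegative tables $G_i=\psi_{-\alpha}(m_i)$ satisfy
$$G_i(x)\ge\mathcal TG_{i-D(x)}(x)-14\xi.\tag{6}$$

**Step 3: following the comparator.** Let $y_0,y_1,\dots$ be the pairs on an independent trajectory of $\pi$ started from $\nu$, with rewards $r_0,r_1,\dots$. Define
$$\kappa=\min\{k:\ D(y_0)+\dots+D(y_k)>n\}.$$
Apply (6) along this trajectory, starting from $i=t$ and stopping at $\kappa$. Since $Q_t\ge G_t$,
$$V_{Q_t}(\nu)\ge\mathbb E\sum_{k<\kappa}\gamma^k(r_k-14\xi)\ge V^\pi(\nu)-H\,\mathbb E\gamma^\kappa-14H\xi.$$
The conclusion of Theorem 4.1 holds on $\mathcal E$, so
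$$V^\pi(\nu)-V^{\hat\pi_T}(\nu)\le27H\xi_t+H\,\mathbb E\gamma^\kappa.\tag{7}$$

**Step 4: choosing the scale.** We have $\xi_n\le T^{-1/2}$, $\xi_T=1/3$ and $\xi_{t+1}\le2\xi_t$. So some $t\in[n,T]$ satisfies $\varepsilon/(108H)\le\xi_t\le\varepsilon/(54H)$. For this $t$, the first term in (7) is at most $\varepsilon/2$. Moreover, (5) gives
$$\frac{D(x)}n\le\frac{\Lambda}{T\mu(x)},\qquad\Lambda=C'\ell^3\Big(\tau+\frac{H^3}{\varepsilon^2}\Big).$$

For the robust branch, the definition of $\kappa$ gives $\gamma^\kappa\le n^{-1}\sum_{k\ge0}\gamma^kD(y_k)$. Therefore $H\,\mathbb E\gamma^\kappa\le H^2\mathcal C_\pi\Lambda/T\le\varepsilon/2$.

For the fast branch, $\kappa+1>T\mu_\pi/\Lambda\ge2H\ell$ almost surely. Therefore $H\gamma^\kappa\le He^{-\ell}\le\xi_t\le\varepsilon/2$. ∎

## C Proof of Theorem 4.3

Let $\xi=\sqrt{\eta\ell B}$ and $\alpha=\xi/B$. For the loss, it suffices to prove $\mathrm{Loss}(\hat\pi)\le CB\sqrt{\eta\ell/\beta}$. The sequence $z_t$ is nondecreasing, $0\le Q_t\le z_t\le\eta t$, and the choice of $\eta$ gives
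$$\xi z_T\le\eta^{3/2}T\sqrt{\ell B}\le B.\tag{8}$$

If $\xi>1/100$, both claims follow from (8) and $\mathrm{Loss}\le1$. If $\eta T<1$, then $\mathrm{sp}(Q_t)\le1$ and $B\sqrt{\eta\ell/\beta}=B/(\eta T)>1$, so both claims hold again. Assume from now on that $\xi\le1/100$ and $\eta T\ge1$.

Work on the event of Lemma A.1 with $n=T$. Since $z_t=\sum_{j<t}w_{j,t}(1+\gamma z_j)$, for every real $\rho$ the tables $G_t=Q_t-\rho z_t$ satisfy
$$\sum_{j<t}w_{j,t}(\mathcal T_{-\alpha}G_j-\rho)-\xi\le G_t\le\sum_{j<t}w_{j,t}(\mathcal T_\alpha G_j-\rho)+\xi.\tag{9}$$

**Step 1: envelopes.** Let $q_+=Q^*-\min Q^*\in[0,B]$ and $q_-=Q^*-\max Q^*\in[-B,0]$. Then
$$\mathcal Tq_+=q_++\underline g,\qquad \mathcal Tq_-=q_-+\bar g,\qquad 0\le\underline g\le\bar g\le1.$$
Here $\underline g=\min Q^*/H$ and $\bar g=\max Q^*/H$ if $\gamma<1$, and both equal $g^*$ if $\gamma=1$.

The table $F=\psi_\alpha^{-1}(q_+)$ lies between $0$ and $q_+$. Lemma A.2 with $R=B$ and $u=-\underline g-12\xi$ gives $\mathcal T_\alpha F\le F+\underline g+12\xi$. Induction in (9) with $\rho=\underline g+13\xi$ then gives $G_t\le F+\xi$.

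Symmetrically, $F'=\psi_{-\alpha}^{-1}(q_-)$ lies between $q_-$ and $0$, and satisfies $\mathcal T_{-\alpha}F'\ge F'+\bar g-12\xi$. With $\rho=\bar g-13\xi$, induction gives $G_t\ge F'-\xi$. Together,
$$q_--\xi+(\bar g-13\xi)z_t\ \le\ Q_t\ \le\ q_++\xi+(\underline g+13\xi)z_t.\tag{10}$$
From (8) and (10) we obtain
$$\mathrm{sp}(Q_t)\le30B,\qquad\hat\rho\ge\bar g-13\xi-\frac{2B}{z_T},\qquad0\le M\le30B.\tag{11}$$

**Step 2: the maximum is nearly a subsolution.** Take $\rho=\hat\rho\in[0,1]$, so that $G_T\ge0$. Fix $x$ and let $A=\mathcal T_\alpha M(x)-\hat\rho$. By (9),
$$G_t(x)\le\big(1-(1-\eta)^t\big)A+\xi.$$
If $A\ge0$, this gives $M(x)\le A+\xi$. If $A<0$, it gives $M(x)\le\xi$. In that case we also have $0\le G_T(x)\le A/2+\xi$, so $A\ge-2\xi$. In both cases $M(x)\le A+3\xi$.

Lemma A.2 with $R=30B$ now yields
$$\psi_\alpha(M)+\hat\rho-363\xi\le\mathcal T\psi_\alpha(M).$$

**Step 3: the loss.** The policy $\hat\pi$ is greedy for $\psi_\alpha(M)$. If $\gamma=1$, Lemma A.3 and (11) give $\mathrm{Loss}(\hat\pi)\le376\xi+2B/z_T$.

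If $\gamma<1$, Lemma A.3 gives $V^{\hat\pi}\ge V_M+H\hat\rho-363H\xi$. By (10), (11) and $z_T\le H$,
$$M+H\hat\rho\ge Q_T+(H-z_T)\hat\rho\ge Q^*-14H\xi-2B\,\frac{H-z_T}{z_T}.$$
Thus, in both cases,
$$\mathrm{Loss}(\hat\pi)\le377\xi+2B\Big(\frac1{z_T}-\frac1H\Big).$$

For $\gamma<1$ we have $z_T=H(1-(1-\eta/H)^T)$, so the bracket is at most
$$\frac1{H(e^{\eta T/H}-1)}\le\frac1{\eta T}.$$
For $\gamma=1$ the bracket equals $1/(\eta T)$. If $\eta=(\beta/(\ell T^2))^{1/3}$, then $1/(\eta T)=\sqrt{\eta\ell/\beta}$. If $\eta=H\log T/T$, the bracket is at most $2/T\le2\eta$, and $B\eta\le\xi$. Since $\xi\le B\sqrt{\eta\ell/\beta}$, the proof is complete. ∎

## D Proofs of the Negative Results

We build the instances with rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ halves each synchronous iterate and adds a scalar to it. This preserves all action rankings, and halves the span and the loss.

Let $u_t=\sum_{j<t}\eta_j$, and let $J_t$ be the sum of independent Bernoulli$(\eta_j)$ variables over $j<t$. Suppose that a pair $x$ starts a deterministic path with no further choices and rewards $r_0,r_1,\dots$. Induction in (1) shows that
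$$Q_t(x)=\mathbb E\sum_{k<J_t}\gamma^kr_k.\tag{12}$$
All paths below end in an absorbing state with reward zero.

### Proof of Proposition 4.4

Let $h=\lceil4\sqrt S\rceil+1$. A state $o$ has a self-loop with reward $-1/4$, and exits $i=0,\dots,\lceil S\rceil$. Exit $i$ starts a path whose only nonzero rewards are $r_i=\gamma^{-i}/2$ and $r_{i+h}=-\gamma^{-i-h}/2$. For large $S$ these lie in $[-1,1]$, because $H\ge4S$. Every exit has value zero, and $Q^*$ takes values in $[-1,0]$.

By (12), $Q_t(o,i)=\frac12\Pr(i<J_t\le i+h)$. For each $k$ we have $\sum_t\eta_t\Pr(J_t=k)\le1$, because $J$ leaves level $k$ at most once. Hence $\bar Q_T(o,i)\le h/(2S)$.

On the other hand, $0\le V_{Q_t}(o)\le1/2$ and $\mathrm{Var}(J_t)\le S$. If $u_t>2\sqrt S$, Chebyshev's inequality shows that the exit $i=\lceil u_t-2\sqrt S\rceil-1$ has $Q_t(o,i)\ge3/8$. Summing (1) for the self-loop gives
$$\bar Q_T(o,\mathrm{loop})=-\frac14+\frac\gamma S\sum_{t<T}\eta_tV_{Q_t}(o)-\frac{Q_T(o,\mathrm{loop})}S\ge\frac18-\mathcal O(S^{-1/2}).$$
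For large $S$, the greedy policy of $\bar Q_T$ therefore loops forever. Its loss is $1/4$, or $1/8$ after rescaling the rewards. ∎

### Proof of Theorem 4.5

Take $c$ sufficiently small, and set
$$L=\lfloor B/200\rfloor\ge2,\qquad p=1/L,\qquad \Delta=8\varepsilon,\qquad H'=\min\{H,L/\Delta\},$$
$$\eta_*=\frac{(2400\Delta)^2}{L},\qquad m=\Big\lceil\frac L\Delta\log\frac{3T}\delta\Big\rceil.$$
The hypotheses then ensure that
$$H'\ge200L,\qquad\eta_*L\le1/8,\qquad T\eta_*\le H'/100.\tag{13}$$

**Step 1: the instance.** A *toll of size $K$* is an action that starts a path of $\lceil K\rceil$ steps, each with reward $-K/\lceil K\rceil$. The MDP has the following states, in addition to those on the toll paths.

- Each of two states $\sigma\in\{-1,+1\}$ has $m$ *loop actions* and a toll of size $2L$. A loop action has reward $\sigma/8-\Delta$. It moves to $-\sigma$ with probability $p$ and otherwise stays.
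- An entry state has $m$ actions. Each has reward zero and moves to a uniformly random $\sigma$.
- The root has a toll of size $\Delta H'/4$, and a zero-reward action leading to the entry state.

Put $\lambda=\gamma(1-2p)$ and $b_\infty=1/(8(1-\lambda))$. Since $2/L\le1-\lambda\le3/L$, we have $L/24\le b_\infty\le L/16$. The function $\sigma\mapsto(1+\sigma)b_\infty$ dominates its own Bellman backup, so $V^*\le L/8$. The tolls give $V^*\ge-2L$. Thus $\mathrm{sp}(Q^*)\le4L\le B$.

A policy that never chooses a toll has value $-\gamma^2\Delta H\le-\Delta H/2$ at the root, where $V^*\ge-\Delta H/4$. After rescaling, its loss is at least $\Delta/8=\varepsilon$. It remains to show that every toll is always last.

**Step 2: bad times have small total mass.** The weights $w_{j,t}$ are deterministic. Call $j<t$ *useful for $t$* if $u_j\ge L$ and $w_{j,t}\ge\eta_*$. Call $t$ *good* if its useful weights sum to at least $1/2$, and *bad* otherwise.

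The identity $\eta_tw_{j,t}=w_{j,t}-w_{j,t+1}$ telescopes to give
$$\sum_{t>j}\eta_tw_{j,t}\le\eta_j,\qquad\sum_{t>j}\eta_tw_{j,t}\mathbf 1\{w_{j,t}<\eta_*\}\le\eta_*.$$
Similarly, $\sum_t\eta_t\prod_{k<t}(1-\eta_k)\le1$. We also have $\sum_{j:\,u_j<L}\eta_j\le L+1$. At a bad time, the weight of $Q_0$ and the non-useful weights sum to more than $1/2$. By (13),
$$\sum_{t<T,\ t\text{ bad}}\eta_t\le2(L+2+T\eta_*)\le H'/25.\tag{14}$$

**Step 3: overestimation at good times.** Define $b_0=0$ and $b_{t+1}=(1-\eta_t)b_t+\eta_t(1/8+\lambda b_t)$. Then $0\le b_t\le L/16$, and $b_t\ge L/48$ whenever $u_t\ge L$.

For a loop action $a$ at $\sigma$, with sampled next states $\sigma'_j$, let
$$U_t(\sigma,a)=\sum_{j<t}\gamma w_{j,t}b_j\big(\sigma'_j-(1-2p)\sigma\big).$$
These variables are independent across actions. Up to sign, each has the law of
$$X=\sum_{j<t}a_j(I_j-p),\qquad a_j=2\gamma w_{j,t}b_j,$$
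where the $I_j$ are independent Bernoulli$(p)$. We use Hölder's inequality in the form
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{15}$$

For every $t$, we have $\mathbb EX^4\le(3+2L)(\mathbb EX^2)^2$. Unless $X$ is identically zero, Cauchy–Schwarz and (15) give, for either sign,
$$\Pr(\pm X>0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac1{16L}.$$
In all cases, $\Pr(\pm X\ge0)\ge\Delta/L$.

Now let $t$ be good. Put $a_*=\eta_*L/48$, and let $n_j=\lfloor w_{j,t}/\eta_*\rfloor$ for useful $j$ and $n_j=0$ otherwise. Then $a_j\ge n_ja_*$ and $n:=\sum_jn_j\ge1/(4\eta_*)$.

By Jensen's inequality, $\mathbb E|X|$ does not increase when we reduce each $a_j$ to $n_ja_*$. Nor does it increase when we then replace $n_j(I_j-p)$ by a sum of $n_j$ independent copies of $I_j-p$. The result is $a_*$ times a centered binomial variable. That variable has variance $v=np(1-p)\ge1/(8\eta_*L)\ge1$ and fourth moment at most $4v^2$. By (15),
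$$\mathbb E|X|\ge a_*\sqrt v/2\ge\sqrt{\eta_*L}/300=8\Delta.$$
Since $X$ is centered and $|X|\le L/8$, it follows that $\Pr(\pm X\ge2\Delta)\ge\Delta/L$.

Let $\theta_t=2\Delta$ at good times and $\theta_t=0$ at bad times. By the choice of $m$, with probability at least $1-2\delta/3$,
$$\max_aU_t(\sigma,a)\ge\theta_t\qquad\text{for all }t\le T\text{ and both }\sigma.\tag{16}$$
At the entry state, the sums $\sum_j\gamma w_{j,t}b_j\sigma'_j$ are symmetric and independent across actions. Their maximum is nonnegative at all times, except with probability $T2^{-m}\le\delta/3$. Work on both events.

**Step 4: the loop's cost stays hidden.** Define $y_0=0$ and
$$y_{t+1}=(1-\eta_t/H)y_t+\eta_t(\gamma\theta_t-\Delta).$$
Equivalently, $y_t=\sum_{j<t}w_{j,t}(\gamma(y_j+\theta_j)-\Delta)$. We claim that
$$V_{Q_t}(\sigma)\ge\sigma b_t+y_t+\theta_t.$$
The claim holds at $t=0$. If it holds before time $t$, unrolling (1) gives $Q_t(\sigma,a)\ge\sigma b_t+y_t+U_t(\sigma,a)$ for each loop action, and (16) completes the induction.

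At good times $\gamma\theta_t\ge\Delta$. Therefore (14) gives
$$y_t\ge-\Delta\min\{u_t,H'/25\}.\tag{17}$$
The same lower bound holds for $V_{Q_t}$ at the entry state, by the second event of Step 3. It then also holds for the root's zero-reward action.

**Step 5: the tolls are always last.** For an integer $k\ge1$,
$$\mathbb E\min\{J_t,k\}\ge k\big(1-\mathbb E(1-1/k)^{J_t}\big)\ge k(1-e^{-u_t/k})\ge\tfrac12\min\{u_t,k\}.$$
Each toll has length at most $H/2$, so its discount factors are at least $1/2$. By (12), a toll of size $K$ satisfies
$$Q_t(\mathrm{toll})\le-\tfrac14\min\{Ku_t/\lceil K\rceil,\ K\}.\tag{18}$$

At the root, $K/4=\Delta H'/16$ and $K/\lceil K\rceil\ge\min\{K,1/2\}>4\Delta$. So the bound (18) is strictly below the bound (17) for every $t\ge1$.

At $\sigma=\pm1$, (18) reads $Q_t(\mathrm{toll})\le-\min\{u_t/4,L/2\}$. Each loop action satisfies two lower bounds. Induction in (1) gives
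$$Q_t(\sigma,a)\ge-(1/8+\Delta)u_t>-u_t/4,$$
and Step 4 gives
$$Q_t(\sigma,a)\ge-1/4-L/16-L/25>-L/2.$$
Thus every toll is always last, and every consistent policy has loss at least $\varepsilon$. ∎
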